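# Optimal Network Speedup in Nonlinear-Gain Distributed Zeroth-Order Optimization under Independent Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $n$ agents can accelerate zeroth-order optimization in $\mathbb R^p$ when each reads only its own objective, through independent noise, and may process its readings nonlinearly. For smooth Polyak–Łojasiewicz problems we find the minimax number of queries per agent, up to logarithms. The result covers every known noise law with a Hölder-continuous Hellinger modulus when $n\le p$. It covers every log-concave law for all $n$, and the method then needs no knowledge of the law. Linear speedup is false in general. If a shift by $t$ moves the noise law by squared Hellinger distance of order $t^a$, and the objectives have smoothness order $\beta$, the optimal speedup in these regimes is
$$\min\{n,\ n^{a\beta/(2\beta-2)},\ p^{1-a/2}n^{a/2}\}.$$
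This is $n$ for Gaussian noise, but $\min\{n^{3/4},\sqrt{np}\}$ for uniform noise and Lipschitz Hessians. A multilevel estimator attains the bound by canceling the bias that nonlinear gains create before averaging.

## I. Introduction

In source seeking, sensor networks and simulation-based design, a group of agents must solve
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
and agent $i$ sees only noisy values of $f_i$. The usual benchmark for such zeroth-order (ZO) methods is linear speedup: each of $n$ agents should need a fraction $1/n$ of the queries of a single agent [1], [2].

Zhang, Liu, Zhang and Xie [1] place a powerball gain after each local finite difference. They point out that a gain applied before averaging can reverse the network direction, so they let its weight vanish with the stepsize. Their theorems require common random numbers, and the gain leaves the rate unchanged. They leave open both independent measurement noise and the adaptive choice of the gain.

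We ask what the best possible gain achieves under independent noise, and how much of its benefit survives averaging over different objectives. Let $P$ be the noise law and $P_t$ its translate by $t$. Define
$$H(t)^2=\int\big(\sqrt{dP}-\sqrt{dP_t}\big)^2,\qquad \mathsf h(s)=\sup_{|t|\le s}H(t)^2 .$$
For accuracy $\epsilon$, smoothness order $\beta\ge2$ and gradient heterogeneity $\varsigma$, put
$$\vartheta=\frac{\beta}{2\beta-2},\quad s_k=\frac{(k\epsilon)^{\vartheta}}{\sqrt p},\quad k_0=\max\Big\{1,\frac np\Big\},\quad k_*=\min\Big\{n,\max\Big\{1,\frac{\varsigma^2}{\epsilon}\Big\}\Big\}.$$
Up to logarithms, the optimal number of queries per agent turns out to be
$$T_\epsilon=\frac pn\sup_{1\le k\le k_*}\frac{k}{\mathsf h(s_k)}+\frac1{\mathsf h(s_1\sqrt{k_0})}.\tag{2}$$
The first term arises because $k$ groups of agents can carry unrelated gradient perturbations of size $\sqrt{k\epsilon}$. These involve $pk$ unknowns, which must be read at resolution $s_k$. The second term arises because each agent must also cope with its own unknown baseline value.

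There are three contributions. First, we prove the lower bound (2) for all methods, even with unlimited communication. Second, we attain it with a multilevel estimator, whose gain is learned from the readings when the noise is log-concave. Third, we show that under uniform or exponential noise a gain acting only on paired differences cannot improve the Gaussian exponent, whereas a gain on the raw readings does.

**Proposition 1.** $H$ is even and subadditive, and $\mathsf h(\lambda s)\le\lceil\lambda\rceil^2\mathsf h(s)$. If an interval of length $\sigma$ has $P$-mass at least $3/4$, then $\mathsf h(s)\ge c\min\{1,s/\sigma\}^2$.

*Proof.* Hellinger distance is a translation-invariant metric, which gives the first claims. The interval has $P_{2\sigma}$-mass at most $1/4$, so $H(2\sigma)\ge1/2$. Now apply the scaling bound. ∎

**Table I.** Optimal orders, up to logarithms, for unit-scale noise and $n\epsilon\le\varsigma^2$. Here $\mathsf h(t)\asymp t^a$.

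| Noise law | $a$ | Queries per agent, $\beta=2$ | Speedup, $\beta=2$ | Speedup, $\beta=3$ |
|---|---|---|---|---|
| Gaussian, Laplace | $2$ | $p^2/(n\epsilon^2)$ | $n$ | $n$ |
| Uniform, exponential | $1$ | $p^{3/2}/(n\epsilon)+p/(\sqrt n\,\epsilon)$ | $\min\{n,\sqrt{np}\}$ | $\min\{n^{3/4},\sqrt{np}\}$ |
| $\chi^2_1$, arcsine ($n\le p$) | $1/2$ | $p^{5/4}/\sqrt{n\epsilon}$ | $n^{1/2}$ | $n^{3/8}$ |

### A. Relation to Existing Distributed ZO Methods

Distributed ZO methods have been analyzed with exact values [3], with common random numbers [1], [2], and with additive noise of bounded second moment [4]. For one agent and classical noise, the complexity is $p^2\epsilon^{-\beta/(\beta-1)}$. The exponent of $\epsilon$ is due to Polyak and Tsybakov [5], the upper bound to [6], and the sharpness in $p$ to [7]. The lower bound in [6] already uses a Hellinger condition on the noise. Our subject is the dependence on $n$ when $\mathsf h$ is not quadratic.

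It is classical that irregular noise permits faster location estimates [8]. Our law-free probe adapts the interval tests of Compton and Valiant [9] and the threshold inequality of [10]. Compton and Schramm [11] prove a Hellinger lower bound for regression with Gaussian design and symmetric unimodal noise by revealing some measurements exactly. Lemma 3 uses that device for adaptive designs and arbitrary laws. The telescoping estimator follows multilevel Monte Carlo [12], the continuation in Appendix A resembles phase estimation [13], and Lemma 4 is a van Trees argument [14].

## II. Problem Setup and Algorithm

Let $\ell=\lceil\beta\rceil-1$. Derivative tensors carry the operator norm.

**Assumption 1.** The communication graph is undirected and connected.

**Assumption 2.** Each $f_i$ is $L_f$-smooth, and $\|\nabla^\ell f_i(x)-\nabla^\ell f_i(y)\|\le L_f\|x-y\|^{\beta-\ell}$. The minimum $f^*$ is attained, and $\frac12\|\nabla f\|^2\ge\nu(f-f^*)$, where $0<\nu\le L_f/3$. Moreover, $\|\nabla f(0)\|\le1$, and $\|\nabla f_i-\nabla f\|\le\varsigma\le1$ everywhere.

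**Assumption 3.** A query by agent $i$ at $x$ returns $f_i(x)+w$, with a fresh independent $w\sim P$. No moments are assumed.

Let $T^*$ be the least $T$ for which some method, using at most $T$ queries per agent, finds $\hat x$ with $f(\hat x)-f^*\le\epsilon$ with probability at least $0.99$ on every instance. The method may be randomized, may know $P$, and may communicate freely.

Choose $\sigma\ge1$ as in Proposition 1 and set $\Lambda=\log(2np\sigma/\epsilon)$. Constants $c,C$ depend only on $(\beta,\nu,L_f)$ and on the exponent $b$ below. We assume that $\epsilon$ is below such a constant. The upper bound treats two cases:

- **(a)** $n\le p$, the law $P$ is known, and $H(t)\le\sigma|t|^b$ for some $b>0$.
- **(b)** $n$ is arbitrary, and $P$ has an unknown log-concave density.

Case (a) includes every density of bounded variation and imposes no shape condition.

Let $u$ be uniform on the unit sphere. A *$(v,v')$-probe* queries $f_i$ on the line $x+\mathbb Ru$ and returns a number $D(u)$. Its error $Z=D(u)-\langle\nabla f_i(x),u\rangle$ must satisfy
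$$p\,\mathbb E Z^2\le v^2,\qquad \|p\,\mathbb E[Zu]\|\le v'.\tag{3}$$
The probe is the nonlinear gain of the method. It is constructed in Appendices A and B.

Let $k_j=2^jk_0$, and let $J$ be the largest integer with $k_J\le\max\{k_0,k_*\}$. Set
$$\eta^2=\frac{\nu\epsilon}{800(6J+3)},\qquad v_j=\eta\sqrt{k_j},\qquad M_j=\min\Big\{p,\Big\lceil \frac{C_Mpk_j}{n}\Big\rceil\Big\},$$
where $C_M=8+6400/\nu$. Then $pk_j/n\le M_j\le Cpk_j/n$ for $0\le j\le J$.

Let $D_0$ be a $(v_0,\eta)$-probe, let $D_j$ be a $(v_j,v_j)$-probe for $1\le j\le J$, and put $D_{J+1}=0$. For each $j$, agent $i$ draws $M_j$ columns $u_{j,m}$ of a uniformly random orthogonal matrix. It then forms
$$g_i=\sum_{j=0}^{J}\frac p{M_j}\sum_{m=1}^{M_j}\big(D_j(u_{j,m})-D_{j+1}(u_{j,m})\big)u_{j,m}.\tag{4}$$
The matrices are independent across levels and agents, and every probe uses fresh readings.

**Algorithm 1 (multilevel nonlinear-gain ZO).** Start at $x_0=0$. For $t=0,\dots,K-1$, where $K=\lceil(2L_f/\nu)\log(200/(\nu\epsilon))\rceil$:

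1. Each agent forms $g_i$ at $x_t$ by (4).
2. The network computes $\bar g=n^{-1}\sum_ig_i$.
3. Each agent projects $\bar g$ onto the centered ball of radius $B_t=2+L_f\|x_t\|$, obtaining $\hat g$, and sets $x_{t+1}=x_t-\hat g/L_f$.

We have $\|\nabla f_i(x_t)\|\le B_t$ and $B_{t+1}\le2B_t$. Hence the local gradients at all iterates are bounded by $B=2^{K+1}\le\epsilon^{-C}$.

Step 2 takes at most $n-1$ exchanges of one $p$-vector with each neighbor. Indeed, it suffices to apply $I-L/\lambda$ for each distinct nonzero eigenvalue $\lambda$ of the graph Laplacian $L$. The method thus uses $O(n\log(1/\epsilon))$ communication rounds.

## III. Convergence Results

**Lemma 1.** In cases (a) and (b), each probe required by Algorithm 1 exists and uses at most
$$C\Lambda^5\big/\mathsf h\big(v\,(v')^{2\vartheta-1}/\sqrt p\big)$$
queries. In case (b) the counts are random, and with probability at least $0.995$ all probes in the run obey this bound.

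The proof is in Appendices A and B. Only $D_0$ needs a small bias, because the biases of the other probes cancel in (4).

**Lemma 2.** Conditionally on $x_t=x$,
$$\mathbb E\|\bar g-\nabla f(x)\|^2\le\tfrac12\|\nabla f(x)\|^2+\nu\epsilon/400 .$$

*Proof.* Each $u_{j,m}$ is uniform on the sphere. The expectation of (4) therefore telescopes to $p\,\mathbb E[D_0(u)u]$, which is within $\eta$ of $\nabla f_i(x)$.

By orthonormality and (3), a level $j<J$ has second moment at most
$$\frac p{M_j}\,2(v_j^2+v_{j+1}^2)\le6n\eta^2 .$$
At level $J$, separate the probe errors from the random projection of $\nabla f_i$. The variance is at most
$$2n\eta^2+2\Big(\frac p{M_J}-1\Big)\|\nabla f_i(x)\|^2 .$$
The last term vanishes if $M_J=p$. Otherwise $k_*<2k_J<n$, so $\varsigma^2\le2k_J\epsilon$. The term is then at most $(4n/C_M)(\|\nabla f(x)\|^2+2\epsilon)$.

By independence across levels and agents,
$$\mathbb E\|\bar g-\nabla f(x)\|^2\le(6J+3)\eta^2+\frac4{C_M}\big(\|\nabla f(x)\|^2+2\epsilon\big).$$
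The choices of $\eta$ and $C_M$ give the claim. ∎

**Theorem 1.** Suppose Assumptions 1–3 hold, together with (a) or (b). With probability at least $0.99$, Algorithm 1 satisfies $f(x_K)-f^*\le\epsilon$ and uses at most $C\Lambda^9T_\epsilon$ queries at every agent.

*Proof.* The projection does not increase the gradient error, and smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2L_f}+\frac{\|\hat g-\nabla f(x_t)\|^2}{2L_f}.$$
Let $\Delta_t=\mathbb Ef(x_t)-f^*$. Lemma 2 and the Polyak–Łojasiewicz (PL) inequality yield
$$\Delta_{t+1}\le\Big(1-\frac{\nu}{2L_f}\Big)\Delta_t+\frac{\nu\epsilon}{400L_f}.$$
Since $\Delta_0\le1/(2\nu)$, we get $\Delta_K\le\epsilon/200$. By Markov's inequality, the accuracy fails with probability at most $0.005$.

In one iteration an agent calls $D_j$ at most $Cpk_j/n$ times. The argument of $\mathsf h$ in Lemma 1 is at least $cs_{k_j}/\Lambda$ for $j\ge1$, and at least $cs_1\sqrt{k_0}/\Lambda$ for $j=0$. By Proposition 1, each level costs at most $C\Lambda^7T_\epsilon$ queries. Finally, $K(J+1)\le C\Lambda^2$. ∎

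The converse rests on two estimation bounds, proved in Appendices C and D. In both, each design vector $\xi$ has norm at most one and may depend on all earlier data.

**Lemma 3.** Let $P$ be any law, $\theta\sim\mathcal N(0,I_d)$ and $q=\mathsf h(s)$. Suppose we observe $s\langle\xi_t,\theta\rangle+w_t$ for $t\le N$. If $N\le cd/(q\log(4/q))$, then
$$\mathbb E\|\mathbb E[\theta\mid\text{data}]\|^2\le d/100 .$$

**Lemma 4.** Let $P$ be log-concave, $T\ge1$ and $T\mathsf h(\tau)\le c$. Let $\theta\sim\mathcal N(0,I_p)$ and $o_1,\dots,o_n\sim\mathcal N(0,\tau^2)$ be independent. Agent $i$ observes $o_i+s\langle\xi_{i,t},\theta\rangle+w_{i,t}$ for $t\le T$. There is a noise law within total variation $1/(200nT)$ of $P$ under which
$$\mathbb E\|\mathbb E[\theta\mid\text{data}]\|^2\le Cn\,(s/\tau)^2\log(2nT).$$

**Theorem 2.** For every law $P$ and all $n,p$,
$$T^*\ge\frac c{\Lambda^3}\,\frac pn\sup_{1\le k\le k_*}\frac k{\mathsf h(s_k)}.\tag{5}$$
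If $n\le p$ or $P$ is log-concave, then $T^*\ge c\Lambda^{-3}T_\epsilon$. Both bounds hold even if every $f_i$ is $\nu$-strongly convex.

*Proof.* *Instances.* Given $k'\in[1,k_*]$, let $k=\max\{1,\lfloor c_1k'/\Lambda\rfloor\}$ with $c_1$ small. Split the agents as evenly as possible into $k$ groups. Their population shares satisfy $\omega_g\le2/k$ and $\varpi:=\sum_g\omega_g^2\ge1/k$.

Draw independent $\theta_1,\dots,\theta_k\sim\mathcal N(0,I_p)$. With $\kappa=C\sqrt{\log 2k}$, the event $\mathcal V=\{\max_g\|\theta_g\|\le\kappa\sqrt p\}$ has probability at least $0.995$. Put
$$\alpha=30\sqrt{\nu k\epsilon/p},\qquad\lambda=\alpha\kappa\sqrt p,\qquad R=C_1\lambda^{1/(\beta-1)} .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Agents in group $g$ receive
$$f_i(x)=\nu\|x\|^2-\alpha\langle\theta_g,x\rangle\,\chi(\|x\|^2/R^2).$$

If $k\ge2$, then $\lambda\le C\sqrt{c_1}\,\varsigma$. If $k=1$, then $\lambda\le C\sqrt\epsilon$. In both cases $\lambda\le1$, so $R\ge C_1\lambda$.

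On $\mathcal V$, the $j$th derivative of the perturbation has norm at most $C_j\lambda R^{1-j}$, with $C_j$ independent of $p$. For large $C_1$, every Hessian of $f_i$ therefore lies between $\nu I$ and $3\nu I$. Interpolating between orders $\ell$ and $\ell+1$ bounds the Hölder constant of the perturbation by $C\lambda R^{1-\beta}\le L_f$. Also $\|\nabla f(0)\|\le\lambda$. The heterogeneity is zero if $k=1$, and at most $C\lambda\le\varsigma$ otherwise. So Assumption 2 holds on $\mathcal V$.

*Optimization implies estimation.* Let $\Theta=\sum_g\omega_g\theta_g\sim\mathcal N(0,\varpi I_p)$. On $\mathcal V$ the point $\alpha\Theta/(2\nu)$ has norm below $R$, so it is the minimizer. By strong convexity, a successful output gives $\hat\Theta=2\nu\hat x/\alpha$ with
$$\|\hat\Theta-\Theta\|\le\sqrt{8\nu\epsilon}/\alpha\le0.1\sqrt{\varpi p}.$$
This fails with probability at most $0.015$, and we allow $0.02$.

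Let $\hat u=\hat\Theta/\|\hat\Theta\|$, with $\hat u=0$ if $\hat\Theta=0$. We always have $\langle\hat u,\Theta\rangle\ge\|\Theta\|-2\|\hat\Theta-\Theta\|$ and $\langle\hat u,\Theta\rangle\ge-\|\Theta\|$. Hence
$$\mathbb E\langle\hat u,\Theta\rangle\ge\big(\sqrt{2/\pi}-0.2-2\sqrt{0.02}\big)\sqrt{\varpi p}\ge0.3\sqrt{\varpi p},$$
and therefore
$$\mathbb E\|\mathbb E[\Theta\mid\text{data}]\|^2\ge0.09\,\varpi p.\tag{6}$$

*First term.* Each reading depends on a single $\theta_g$. By induction over the queries, the posterior remains a product over groups. The law of total variance then shows that the left side of (6) equals $\sum_g\omega_g^2\,\mathbb E\|\mathbb E[\theta_g\mid\text{data}]\|^2$. For the stacked vector $\theta\in\mathbb R^{kp}$ we obtain
$$\mathbb E\|\mathbb E[\theta\mid\text{data}]\|^2\ge0.0225\,kp .$$

After subtracting $\nu\|x\|^2$, a reading is a linear form in $\theta$ plus noise. The form has norm at most $2\alpha R\le s:=C\kappa s_k$. Lemma 3 and Proposition 1 give
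$$nT^*\ge\frac{ckp}{\Lambda^2\mathsf h(s_k)}\ge\frac{ck'p}{\Lambda^3\mathsf h(s_{k'})},$$
which is (5).

*Second term.* For $n\le p$, the second term of (2) is at most the first. Let $n>p$ and let $P$ be log-concave. Take $k=1$, so that $s=Cs_1$, and add the constant $o_i$ to $f_i$. This preserves Assumption 2.

Set $\tau=C_2s\sqrt{\Lambda n/p}$ and suppose $T^*\mathsf h(\tau)\le c$. Then $\log(2nT^*)\le C\Lambda$. Changing the noise law as in Lemma 4 adds at most $0.005$ to the failure probability, so (6) still holds. For large $C_2$ this contradicts Lemma 4. Thus
$$T^*\ge\frac c{\mathsf h(\tau)}\ge\frac c{\Lambda\,\mathsf h(s_1\sqrt{k_0})}.\qquad∎$$

**Corollary 1.** Suppose (a) or (b) holds, $\mathsf h(t)\asymp t^a$ on $(0,1]$, and $n\epsilon\le\varsigma^2$. Up to powers of $\Lambda$,
$$T^*\asymp\frac{p^{1+a/2}\,\epsilon^{-a\vartheta}}{\min\{n,\ n^{a\vartheta},\ p^{1-a/2}n^{a/2}\}}.$$

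*Proof.* We have $k/\mathsf h(s_k)\asymp k^{1-a\vartheta}s_1^{-a}$, so the supremum in (2) is determined by $k=1$ and $k=n$. For $n>p$ the second term has order $s_1^{-a}(p/n)^{a/2}$. For $n\le p$ the last entry of the minimum is at least $n$, since $a\le2$ by Proposition 1. ∎

**Remark 1.** The loss of speedup comes from the differences between the objectives. Suppose the $f_i$ are known to coincide and the law is as in (a). The one-agent method takes its readings in polylogarithmically many batches, which the agents can split evenly. This gives linear speedup, up to an additive polylogarithmic term. In contrast, any fixed $\varsigma>0$ forces the rate of Corollary 1 once $\epsilon\le\varsigma^2/n$.

## IV. Examples

### A. Bounded and One-Sided Sensor Noise

Uniform noise on $[0,1]$ models a dithered quantizer, and has $H(t)^2=2\min\{|t|,1\}$. Exponential noise models a random delay, and has $H(t)^2=2(1-e^{-|t|/2})$. Both laws are log-concave with $a=1$.

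For $\beta=2$, the speedup is linear up to $n=p$ and equals $\sqrt{np}$ afterwards. A planar swarm thus gains only a factor of order $\sqrt n$. For every $\beta>2$ we have $\vartheta<1$, so linear speedup already fails when $n\le p$.

The $\chi^2_1$ and arcsine densities have square-root poles, which give $a=1/2$ [8]. For these laws linear speedup fails even when $\beta=2$ and $n\le p$.

### B. Position of the Gain

Consider a method that uses the oracle only through differences $(f_i(x)+w)-(f_i(x')+w')$ of fresh pairs. This includes the two-sided estimator of [1] followed by any gain, however that gain is tuned.

On the instances of Theorem 2, such a difference is a known quantity, plus a linear form in $\theta$ of norm at most $4\alpha R$, plus the noise $w-w'$. Hence (5) applies with $P$ replaced by the law of $w-w'$.

For exponential noise this law is Laplace, with $\mathsf h(t)\asymp t^2$ near zero. For uniform noise it is triangular, with $\mathsf h(t)\asymp t^2\log(1/t)$. For $\beta=2$ and $n\le p$, every such method therefore needs order $p^2/(n\epsilon^2)$ queries per agent, up to logarithms. Algorithm 1 needs only $p^{3/2}/(n\epsilon)$.

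## V. Conclusion

Formula (2) gives the per-agent query complexity of networked ZO optimization under independent measurement noise. A nonlinear gain on the raw readings can improve the exponent of $\epsilon$, and its bias can be canceled without letting the gain vanish. For irregular noise, however, heterogeneity can reduce the network speedup polynomially, whatever method is used.

The bounds match only up to logarithms and constants that depend on $(\beta,\nu,L_f,b)$. The complexity for general laws that are not log-concave when $n>p$ remains open. So does the network rate for stationarity without the PL condition.

## Appendix A: Probe for a Known Law

Both probes start from
$$\Phi(t)=f_i(x+tu)-f_i(x-tu)=\Psi(t)+R_t(u),$$
where $\Psi$ comes from the degree-$\ell$ Taylor polynomial of $f_i$ at $x$. Thus $\Psi(0)=0$ and $\Psi'(0)=2\langle\nabla f_i(x),u\rangle$.

The remainder $R_t$ is odd and $2L_ft^\beta$-Lipschitz in $u$. Concentration of Lipschitz functions on the sphere [15, Thm. 5.1.4] gives
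$$\Pr\big(|R_t|>Ct^\beta\sqrt{y/p}\big)\le2e^{-y},\qquad\mathbb ER_t^2\le Ct^{2\beta}/p.\tag{7}$$
Polynomial interpolation gives coefficients, depending only on $\ell$, such that
$$\Psi(t)=\sum_{j=1}^{\ell}\alpha_j\Psi(2^{-j}t),\qquad t\Psi'(0)=\sum_{j=0}^{\ell-1}\gamma_j\Psi(2^{-j}t).\tag{8}$$
Given a radius $\delta$ and estimates $\hat\Phi$, the probe returns
$$\frac1{2\delta}\sum_{j=0}^{\ell-1}\gamma_j\hat\Phi(2^{-j}\delta),\quad\text{clipped to }[-B-v,B+v].\tag{9}$$

In case (a) we have $k_0=1$, so $v'=v$. The second bound in (3) then follows from the first by Cauchy–Schwarz. Set $s=cv^{2\vartheta}/\sqrt{p\Lambda}$ and $\pi_0=e^{-C_3\Lambda}$, with $C_3$ large.

*Step 1: a range of detectable shifts.* Let $W=1+2\sum_j|\alpha_j|$, $\Gamma=2W$ and $r_j=s\Gamma^{-j}$. By (a) and Proposition 1, some $I\le C\Lambda$ has $\mathsf h(r_{I-1})\le\mathsf h(s)/4$. Put $\zeta=\sqrt{\mathsf h(s)}/(9\Gamma^2I)$. We claim that some $r\in\{r_1,\dots,r_I\}$ satisfies
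$$H(t)>4\zeta\quad\text{whenever } r\le|t|\le\Gamma r.\tag{10}$$
Otherwise, each interval $[r_j,r_{j-1}]$ contains a point $t_j$ with $H(t_j)\le4\zeta$. Reduce any $t\in[0,s]$ successively modulo $t_1,\dots,t_I$. Each reduction removes at most $\Gamma^2$ copies of $t_j$, and the final remainder is below $r_{I-1}$. Subadditivity gives $H(t)\le(\frac49+\frac12)\sqrt{\mathsf h(s)}$ for all such $t$, a contradiction.

*Step 2: estimating one value.* Let $\phi$ be the value of $f_i$ at a query point, and let $m=\lceil C_4\Lambda/\zeta^2\rceil$. The median of $m$ readings locates $\phi$ in an interval of length $\sigma$, except with probability $\pi_0$. Cover this interval by a grid of spacing $r'$, where $\sqrt m\,\sigma(r')^b=\pi_0$. Let $\hat\phi$ maximize the likelihood of $m$ new readings over the grid.

Replacing $\phi$ by its nearest grid point changes the law of these readings by at most $\pi_0$ in total variation. Under that grid point, a competitor at Hellinger distance above $\zeta/2$ has at least the same likelihood with probability at most $e^{-m\zeta^2/8}$. The grid has at most $e^{C\Lambda}m^C$ points. For large $C_4$, it follows that $H(\hat\phi-\phi)\le\zeta$ except with probability $3\pi_0$.

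*Step 3: continuation in the radius.* Define $\delta$ by $C_5\delta^\beta\sqrt{\Lambda/p}=r$. By (7), for large $C_5$ each $t\le\delta$ has $|R_t|\le r$ except with probability $\pi_0$.

Process the radii $t=2^{-j}\delta$ in increasing order. If $2t(B+L_ft)\le r$, set $\hat\Phi(t)=0$, which has error at most $r$. At most $C\Lambda$ radii remain.

At each remaining radius, form the prediction $d_0=\sum_j\alpha_j\hat\Phi(2^{-j}t)$. By (8) and induction, $|d_0-\Phi(t)|\le Wr$. Apply Step 2 at $x\pm tu$ to obtain $\hat\phi_\pm$. Let $\hat\Phi(t)$ be the least $d$ with
$$|d-d_0|\le Wr,\qquad H(d-\hat\phi_++\hat\phi_-)\le2\zeta,$$
or $d_0$ if there is none.

The true value $\Phi(t)$ qualifies. Any qualifying $d$ has $H(d-\Phi(t))\le4\zeta$ and $|d-\Phi(t)|\le\Gamma r$. By (10), $|d-\Phi(t)|<r$, which closes the induction.

*Step 4: error and cost.* Outside an event of probability $C\Lambda\pi_0$, equations (8) and (9) give
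$$|Z|\le Cr/\delta\le Cs^{1-1/\beta}(\Lambda/p)^{1/(2\beta)}\le v/(2\sqrt p),$$
provided the constant in $s$ is small. On that event $|Z|\le2B+v$. For large $C_3$ we conclude that $p\,\mathbb EZ^2\le v^2$. The number of queries is at most
$$C\Lambda m\le C\Lambda^4/\mathsf h(s)\le C\Lambda^5/\mathsf h(v^{2\vartheta}/\sqrt p).\qquad∎$$

## Appendix B: Probe for an Unknown Log-Concave Law

Set $\delta=c(v')^{1/(\beta-1)}$, $s=cv\delta/\sqrt p$ and $\pi_0=(\epsilon/(2np))^{C_3}$. None of these depends on $P$. We use standard facts on log-concavity [16].

*Step 1: intervals detect shifts.* Let $\mathsf d(t)=\sup_I|\sqrt{P(I)}-\sqrt{P_t(I)}|$, the supremum being over intervals. For $t\ne0$ and $H=H(t)$, we claim
$$\mathsf d(t)^2\ge\frac{H^2}{4\log(4/H^2)}.\tag{11}$$
Let $\rho,\rho_t$ be the two densities. After possibly changing the sign of $t$, the function $U=(1-\sqrt{\rho/\rho_t})_+$ satisfies
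$$\int_0^12z\,P_t(U>z)\,dz=\int U^2dP_t\ge H^2/2 .$$
The range $z\le H/2$ contributes at most $H^2/4$. Hence $z^2P_t(U>z)$ is at least the right side of (11) for some $z$.

The likelihood ratio is monotone, so $I=\{U>z\}$ is an interval. It satisfies $\sqrt{P_t(I)}-\sqrt{P(I)}\ge z\sqrt{P_t(I)}$, which proves (11).

By Prékopa's theorem, $\int\sqrt{\rho\rho_t}$ is log-concave in $t$. It is also even, so $H(t)$ is nondecreasing in $|t|$.

*Step 2: comparing two points.* Let $d^*$ be the difference of the values at two query points. For $m=1,2,4,\dots$, take $m$ fresh readings at each point, with empirical laws $\hat P,\hat P'$. Let $\zeta_m=C\sqrt{\log(2m/\pi_0)/m}$ and
$$S_m=\Big\{d:\ \big|\hat P(I+d)^{1/2}-\hat P'(I)^{1/2}\big|\le2\zeta_m\text{ for all intervals }I\Big\}.$$
Stop when $S_m$ is nonempty with diameter at most $s$, and return the midpoint of its convex hull.

We use the relative Vapnik–Chervonenkis inequalities [17, Thm. 5.1]. They imply that, except with probability $\pi_0/(2m)$, the square roots of the empirical and true masses of all intervals differ by at most $\zeta_m$ in both samples. On this event $d^*\in S_m$, and every $d\in S_m$ has $\mathsf d(d-d^*)\le4\zeta_m$.

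By Step 1 the procedure stops almost surely. Except with probability $\pi_0$, its error is at most $s$ and it uses at most $C\Lambda^2/\mathsf h(s)$ readings.

The error depends only on the two noise sequences, and changes sign when they are exchanged. It is therefore symmetric and independent of $u$.

*Step 3: error and cost.* Use these comparisons in (9). Let $\tilde Z$ be the probe error after every comparison error larger than $s$ in modulus is replaced by zero. The truncated errors are centered and independent of $u$. They move the output by at most $Cs/\delta$, and the remainders move it by at most $C\delta^{\beta-1}$, so the clipping is inactive. By (7),
$$p\,\mathbb E\tilde Z^2\le C\big(\delta^{2\beta-2}+ps^2/\delta^2\big)\le v^2/4,\qquad\|p\,\mathbb E[\tilde Zu]\|\le C\delta^{\beta-1}\le v'/2 .$$
We have $Z=\tilde Z$ except with probability $\ell\pi_0$, and always $|Z-\tilde Z|\le2(B+v)$. For large $C_3$ this gives (3). A union bound over the at most $2\ell npK(J+1)$ comparisons gives the query bound. ∎

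## Appendix C: Proof of Lemma 3

Rescale so that $s=1$, and write $q'=q\log(4/q)$.

*Step 1: a part of the noise that carries little information.* Suppose $q\le1/8$. We construct laws $P',Q$ with $(1-4q)P'\le P$ and
$$\mathrm{KL}(P'_t\,\|\,Q)\le C_0q'(1+t^2)\quad\text{for all }t.\tag{12}$$
Let $\bar P=P*\mathrm{Unif}[0,1]$. By convexity, its squared Hellinger distance from $P$ is at most $q$. Where $dP>4\,d\bar P$, the Hellinger integrand is at least $dP/4$. So the measure $\min\{P,4\bar P\}$ has mass at least $1-4q$. Let $P'$ be its normalization. Then $P'\le8\bar P$.

Put $Q=(1-q)P+q\,(P*\mathrm{Cauchy})$. The indicator of $[t,t+1]$ is at most $C(1+t^2)$ times the Cauchy density. Hence
$$dP'_t/dQ\le G:=C(1+t^2)/q .$$
By the triangle inequality through $P_t$ and $P$, the squared Hellinger distance between $P'_t$ and $Q$ is at most $Cq(1+t^2)$.

For $t^2\le1/q$, (12) follows from the inequality $y\log y-y+1\le C(1+\log G)(\sqrt y-1)^2$ on $[0,G]$. For $t^2>1/q$, it follows from $\mathrm{KL}\le\log G$.

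*Step 2: a more informative experiment.* Take $C_0\ge1$, and put $\omega=\min\{1,10^6C_0q'\}$. Choose $c$ in the lemma so that $\omega N\le d/200$. If $\omega<1$, then $q\le1/8$ and $\omega\ge4q$, so $P=(1-\omega)P'+\omega P''$ for some law $P''$.

In each round, toss a public coin after $\xi_t$ is chosen. With probability $\omega$, reveal $\langle\xi_t,\theta\rangle$ exactly. Otherwise reveal it with noise $P'$. The original readings can be simulated from these, so it suffices to treat this experiment.

Let $\mu_t$ be the posterior and $m_t$ its mean. Put $\mathcal E=\mathbb E\|m_N\|^2\le d$. Let $V_t$ be the variance of $\langle\xi_t,\theta\rangle$ under $\mu_{t-1}$.

In an exact round, $\langle\xi_t,m_t-m_{t-1}\rangle=\langle\xi_t,\theta-m_{t-1}\rangle$. Since martingale increments are orthogonal,
$$\omega\sum_t\mathbb EV_t\le\mathcal E\le d.\tag{13}$$

*Step 3: the posterior stays close to a Gaussian.* Let $\gamma_t$ be $\mathcal N(0,I_d)$ conditioned on the linear equations revealed so far. It is a standard Gaussian on an affine subspace. Put $\mathcal K_t=\mathbb E\,\mathrm{KL}(\mu_t\|\gamma_t)$, so that $\mathcal K_0=0$.

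An exact round conditions both measures on the same linear form. By the chain rule, it does not increase the expected divergence.

A noisy round leaves $\gamma$ unchanged. It increases the expected divergence by the conditional mutual information between $\theta$ and the reading. Using $Q$ shifted by $\langle\xi_t,m_{t-1}\rangle$ as a reference law, (12) bounds this by $C_0q'(1+V_t)$.

With (13), we get $\mathcal K_N\le10^{-6}(\omega N+d)\le2\cdot10^{-6}d$. If $\omega=1$, then $\mathcal K_N=0$.

*Step 4: the remaining variance.* Let $\lambda_1,\dots,\lambda_{d'}$ be the eigenvalues of the covariance of $\mu_N$ on the final subspace. Gaussians maximize entropy for a given covariance, so
$$\mathrm{KL}(\mu_N\|\gamma_N)\ge\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\ge\tfrac14\sum_j(1-\lambda_j)_+^2 .$$
Since $\mathbb Ed'\ge d-\omega N$, Cauchy–Schwarz gives
$$\mathcal E=d-\mathbb E\sum_j\lambda_j\le\omega N+2\sqrt{d\,\mathcal K_N}\le d/100 .\qquad∎$$

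## Appendix D: Proof of Lemma 4

Let $\rho$ be the density of $P*\mathcal N(0,r^2)$. It is smooth, positive and log-concave, and its Hellinger modulus is at most $\mathsf h$. Its score $\psi=-\rho'/\rho$ is nondecreasing and Lipschitz. The score is a conditional expectation of the Gaussian score, so $\mathbb E\psi=0$ and $\|\psi\|_4\le2/r$. Split it as $\psi=\psi_0+\psi_1$, where $\psi_0=\psi\mathbf 1\{|\psi|\le1/\tau\}$.

*Step 1: size of the score.* We show that
$$\mathbb E\psi_0^2\le\frac C{T\tau^2},\qquad\mathbb E|\psi_1|\le\frac C{T\tau}.\tag{14}$$
By reflection it suffices to treat the region $\psi\ge0$. There $\rho(w+\tau)\le\rho(w)e^{-\tau\psi(w)}$. Inserting this in the Hellinger integral gives the first bound.

For the second, suppose $\{\psi>1/\tau\}=(w_0,\infty)$ is nonempty, and let $y_0$ be its mass. This set contributes $\rho(w_0)\ge y_0/\tau$ to $\mathbb E|\psi_1|$. Put $y_1=\max\{y_0,\min\{1/2,\tau\rho(w_0)\}\}$.

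The density is a concave function of the upper tail mass. Therefore the hazard rate at tail mass $y_1$ is at least $1/(2\tau)$. The hazard rate is nondecreasing, so a shift by $\tau$ multiplies this tail mass by at most $e^{-1/2}$. Hence $\mathsf h(\tau)\ge cy_1$. Since $\mathsf h(\tau)$ is small, $\tau\rho(w_0)\le C\mathsf h(\tau)$, which proves (14).

In particular, $2\max\rho=\mathbb E|\psi|\le C/\tau$ for every $r$. So $P$ has a unimodal density bounded by $C/\tau$, and smoothing moves it by at most $Cr/\tau$ in total variation. Fix $r=c\tau/(nT)$. This gives the law in the lemma.

*Step 2: removing the adaptivity.* Let $z_i=(o_i+w_{i,t})_{t\le T}$. Whatever the design, this vector has the log-concave density
$$F(z)=\int\varphi_\tau(o)\prod_t\rho(z_t-o)\,do,$$
where $\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density. Let $A(z)=-\nabla^2\log F(z)\succeq0$. For $t\ne t'$,
$$A_{tt'}=-\mathrm{Cov}\big(\psi(z_t-o),\psi(z_{t'}-o)\mid z\big)\le0,$$
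because both arguments are nonincreasing in $o$. Applying $A\succeq0$ to the entrywise absolute value of a vector now gives $A\preceq2\,\mathrm{diag}(A)$.

Let $y_i$ be the readings of agent $i$, and let $\Xi_i$ have rows $\xi_{i,t}$. The posterior density of $\theta$ is proportional to $e^{-\|\theta\|^2/2}\prod_iF(y_i-s\Xi_i\theta)$. The trace of its negative log-Hessian therefore has expectation at most $p+X$, where
$$X=2s^2nT\,\mathbb EA_{11}=2s^2nT\,\mathbb ES^2,\qquad S=-\partial_1\log F(z)=\mathbb E[\psi(w_1)\mid z].$$
Integration by parts and Cauchy–Schwarz show that the expected posterior variance is at least $p^2/(p+X)\ge p-X$. Thus $\mathbb E\|\mathbb E[\theta\mid\text{data}]\|^2\le X$.

*Step 3: bounding $\mathbb ES^2$.* Consider one agent and condition on $z_2,\dots,z_T$. The offset $o$ then has a log-concave density $\mu$ and is independent of $w_1$. The coordinate $z_1=o+w_1$ has density $\rho*\mu=e^{-V}$ with $V$ convex, and $S=V'(z_1)$.

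Let $\Lambda'=C\log(2nT)$ and $\mathcal B=\{V(z_1)>\min V+\Lambda'\}$. Comparing $V$ with its chords from a minimizer gives $\Pr(\mathcal B)\le e^{-\Lambda'}$. For every fixed $w_1$,
$$\mathbb E\big[|S|\mathbf 1_{\mathcal B^c}\mid w_1,z_2,\dots,z_T\big]\le\|\mu\|_\infty\int_{\{V\le\min V+\Lambda'\}}|V'|=2\Lambda'\|\mu\|_\infty .$$
Since $2\|\mu\|_\infty=\int|\mu'|$, (14) gives
$$2\,\mathbb E\|\mu\|_\infty=\mathbb E\Big|\sum_{t\ge2}\psi(w_t)-\frac o{\tau^2}\Big|\le\sqrt T\,\|\psi_0\|_2+2T\,\mathbb E|\psi_1|+\frac1\tau\le\frac C\tau .$$
Now write $\mathbb ES^2=\mathbb E[S\psi(w_1)]$, and split $\psi$ into $\psi_0$, $\psi_1\mathbf 1_{\mathcal B}$ and $\psi_1\mathbf 1_{\mathcal B^c}$. This yields
$$\mathbb ES^2\le\|S\|_2\big(\|\psi_0\|_2+\|\psi\|_4e^{-\Lambda'/4}\big)+\frac{C\Lambda'}\tau\,\mathbb E|\psi_1|\le\frac{C\|S\|_2}{\sqrt T\,\tau}+\frac{C\Lambda'}{T\tau^2}.$$
Hence $\mathbb ES^2\le C\Lambda'/(T\tau^2)$, and $X\le Cn(s/\tau)^2\log(2nT)$. ∎
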